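# Stopping with n expectation constraints: one set and n points suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal stopping of an arbitrary Borel right Markov process under $n$ expectation constraints. Stopping times are integrable and may be randomized. The objective and each constraint consist of an integrable Borel terminal cost and an integrable nonnegative Borel running cost. We prove that every stopping time is dominated by one that stops on entering a fixed set and otherwise stops only at $n$ fixed points. For a regular one-dimensional diffusion started at a point, $n+1$ consecutive exit times and $n+2$ atoms suffice, without randomization. These three counts are sharp for Brownian motion. The proof uses an embedding theorem of Fitzsimmons to analyze the finite-dimensional faces of a convex set of pairs of measures.

## Introduction

Let $X$ be a strong Markov process in continuous time. Given Borel functions $f_i,g_i$, $0\le i\le n$, put
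$$J_i(\tau)=E\Big[f_i(X_\tau)+\int_0^\tau g_i(X_t)\,dt\Big].$$
This article is about the problem
$$\text{minimize } J_0(\tau)\quad\text{subject to } J_i(\tau)\le T_i,\quad 1\le i\le n, \tag{0.1}$$
over integrable stopping times with integrable costs. Each constraint limits the average use of one resource, such as the total time, the time spent in some region, or the probability of a bad outcome.

Ankirchner, Kazi-Tani, Klein and Kruse [1] treat a regular one-dimensional diffusion whose accessible boundary points are absorbing, with a terminal payoff and the single constraint $E[\tau]\le T$. They show that the value is unchanged if $X_\tau$ is restricted to three values, and that three consecutive exit times are enough. This conclusion cannot hold literally for general processes: planar Brownian motion never visits a given point at a positive time.

We show that it does extend once the three points are read as $2+1$. Two of them bound a continuation region, and the third is due to the constraint. Our main result, Theorem 1.2, holds for every Borel right process and every initial law, provided the running costs are nonnegative or satisfy the weaker Assumption (I) below. It says that in (0.1) one only needs the first entry times of sets
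$$D\cup\{x_1,\dots,x_N\},$$
where the set $D$ and the points $x_1,\dots,x_n$ are deterministic and $N\le n$ is drawn independently of $X$. The process may have jumps, be degenerate or recurrent, and live in any dimension. No continuity of the costs is required. The reduction applies to each stopping time separately, so it preserves optimizers as well as values. Under the same assumption we also obtain the following.

- The draw of $N$ can be replaced by stopping at constant rates in the local times of the points (Theorem 3.1).
- For a regular one-dimensional diffusion started at a point, reflecting and sticky boundaries included, $n+1$ consecutive exit times and $n+2$ atoms suffice (Theorem 1.3). In the problem of [1], two exit times therefore do the work of three.
- None of the numbers $n$, $n+1$, $n+2$ can be lowered (Example 4.1).

The proof in [1] describes the attainable laws by moment conditions and applies Winkler's theorem on moment sets [22], which also suggests the count $n+2$ in dimension one. We keep from [1] the idea of passing to extreme points of a set of measures. For a general process, however, no description by finitely many moments is available. We work instead with pairs consisting of a terminal law and an occupation measure, as in the linear programming approach of Cho and Stockbridge [5]. The main step shows that a pair with at most $n$ independent two-sided perturbations has at most $n$ stopping points outside a set on which stopping is certain. It relies on the embedding by randomized entry times due to Heath [13] and, for right processes, to Fitzsimmons [11]. Its case $n=0$ corresponds to Mokobodzki's description of extreme balayage measures [17].

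Stopping under an expectation constraint goes back to Kennedy [15]. Bayraktar and Yao [2] prove a dynamic programming principle for many constraints. Christensen, Klein and Schultz [6] study an equilibrium version of the one-dimensional problem. Sokolov [21] replaces path-dependent stopping intensities by Markovian ones. These works do not bound the number of states at which one has to randomize. Such bounds are known in discrete time. For discounted decision processes with countably many states, one randomization per constraint is enough (Feinberg and Shwartz [10]). For atomless discounted or uniformly absorbing models none is needed (Feinberg and Piunovskiy [9]). Dufour and Prieto-Rumeau [8] study faces of sets of occupation measures and finite mixtures of policies in absorbing models. On a finite state space our two kinds of rules are the chain rules and local rules of Lovász and Winkler [16]. Finally, Hansen and Netuka [12] approximate mixtures of harmonic measures in dimension at least two by single harmonic measures. This is related to Corollary 1.4, where the exceptional points are never visited.

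Section 1 contains the setting and the main statements. Theorem 1.2 is proved in Section 2. Section 3 gives the Markovian form of the rules, and Section 4 treats one-dimensional diffusions and sharpness. A compactness lemma is proved in the appendix.

## 1. Stopping on one set and at n points

Let $X$ be a Borel right process [20] on a Lusin space $S$. Thus $X$ is right-continuous and strong Markov, and its semigroup $(P_t)$ preserves Borel functions. We assume infinite lifetime; a cemetery can be included in $S$ as an absorbing state. The initial law $\nu$ is fixed. For a finite measure $\gamma$ we write $P^\gamma=\int P^x\gamma(dx)$ and $\gamma(h)=\int h\,d\gamma$. Measures and kernels are extended to universally measurable sets.

The entry time of a nearly Borel set $B$ is $\tau_B=\inf\{t\ge0:X_t\in B\}$. Almost surely it is unchanged when $B$ is replaced by its fine closure. We call a finely closed, nearly Borel set a *stopping set*. For a stopping set $B$ we have $X_{\tau_B}\in B$ a.s. on $\{\tau_B<\infty\}$, and $\tau_B>0$ $P^x$-a.s. for $x\notin B$. Stopping sets are stable under countable intersections and under adding finitely many points. See [3, 20] for these facts.

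Let $\mathcal T$ denote the integrable stopping times of $X$ with initial law $\nu$. We allow any filtration satisfying the usual conditions in which $X$ is Markov with semigroup $(P_t)$, so randomized stopping times are included. Fix $n\ge0$ and Borel functions $f_i,g_i:S\to\mathbb R$, $0\le i\le n$. We call $\tau\in\mathcal T$ *admissible* if
$$E\Big[|f_i(X_\tau)|+\int_0^\tau|g_i(X_t)|\,dt\Big]<\infty,\qquad 0\le i\le n.$$
Problem (0.1) is posed over admissible stopping times.

Let $\Pi$ be the set of finite invariant measures of $X$, including zero, that integrate $g_0,\dots,g_n$.

**Assumption (I).** We have $\pi(g_i)\ge0$ for all $\pi\in\Pi$ and $0\le i\le n$.

We call the index $i$ *neutral* if $\pi(g_i)=0$ for all $\pi\in\Pi$.

**Remark 1.1.** Assumption (I) does not involve the $f_i$. It holds for every process if all $g_i\ge0$, and an index with $g_i=0$ is neutral. If $X$ has no invariant probability, then (I) holds for running costs of any sign and all indices are neutral. Example 2.7 shows that (I) cannot be omitted.

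Let $\mathcal S_n$ be the class of stopping times
$$\sigma=\tau_{D\cup\{x_1,\dots,x_N\}}, \tag{1.1}$$
where $D$ is a stopping set with $E^\nu[\tau_D]<\infty$, the points $x_1,\dots,x_k\notin D$ are distinct, $k\le n$, and $N$ is a $\{0,\dots,k\}$-valued random variable, independent of $X$, with $P[N=0]>0$.

**Theorem 1.2.** *Suppose that (I) holds. For every admissible $\tau$ there is an admissible $\sigma\in\mathcal S_n$ such that*
$$J_i(\sigma)\le J_i(\tau)\quad\text{for }0\le i\le n,\qquad\text{with equality for every neutral } i\ge1. \tag{1.2}$$
*In particular, restricting (0.1) to $\mathcal S_n$ does not change its value, and if (0.1) has an optimizer, it has one in $\mathcal S_n$. This remains true when constraints with a neutral index are imposed as equalities.*

For a real-valued process, we say that $\rho$ *consists of $m$ consecutive exit times* if $\rho=\rho_m$, where $\rho_0=0$ and $\rho_j=\inf\{t\ge\rho_{j-1}:X_t\notin I_j\}$ for deterministic, possibly unbounded, open intervals $I_1,\dots,I_m$. Such a time is not randomized.

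**Theorem 1.3.** *Let $X$ be a regular diffusion on an interval, with infinite lifetime and started at a point $y$. Suppose that (I) holds. For every admissible $\tau$ there is an admissible $\rho$ that satisfies (1.2) in place of $\sigma$, consists of at most $n+1$ consecutive exit times, and is such that $X_\rho$ takes at most $n+2$ values almost surely.*

To recover the reductions in [1, Theorems 1.4 and 2.5] for a payoff $f$, take $n=1$, $f_0=-(f\wedge M)$, $g_0=f_1=0$ and $g_1=1$. The growth assumption of [1] makes every $\tau$ with $E[\tau]\le T$ admissible. Letting $M\to\infty$ shows that three atoms and two consecutive exit times suffice.

Theorem 1.2 also covers costs that depend on time, such as constraints on $E[\tau^p]$ or on $P[\tau>t]$.

**Corollary 1.4.**

*(a) Suppose that (I) holds, that $\nu=\delta_y$, and that $P^y[X_t=x\text{ for some }t>0]=0$ for all $x\in S$. Then, for every $n$, the time $\sigma$ in Theorem 1.2 equals $0$ or $\tau_D$ according to one independent coin toss.*

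*(b) Let $f_i,g_i$ be Borel functions of $(t,x)$, of arbitrary sign. Then the conclusion of Theorem 1.2 holds for the process $(t,X_t)$, with all indices neutral. If $\nu=\delta_y$ and the law of $X_t$ has no atoms for $t>0$, then one coin toss and one entry time of $(t,X_t)$ suffice.*

*Proof.* In (a), the points $x_j$ affect (1.1) only through the event that $y$ is among $x_1,\dots,x_N$. In (b), $(t,X_t)$ is a Borel right process on $[0,\infty)\times S$ without an invariant probability. It visits $(t,x)$ only if $X_t=x$, so the last assertion follows from (a). $\square$

## 2. Constrained stopping as a linear program

For $\tau\in\mathcal T$ let $z(\tau)=(\mu_\tau,\xi_\tau)$, where
$$\mu_\tau(h)=E[h(X_\tau)],\qquad \xi_\tau(h)=E\int_0^\tau h(X_t)\,dt .$$
For a pair $z=(\mu,\xi)$ of measures, possibly signed, put $J_i(z)=\mu(f_i)+\xi(g_i)$ when the integrals exist. Then $J_i(\tau)=J_i(z(\tau))$.

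Let $U=\int_0^\infty e^{-t}P_t\,dt$. This is a Markov kernel, and a finite measure $\pi$ is invariant if and only if $\pi U=\pi$. Denote by $\mathcal M$ the cone of pairs of finite positive measures on $S$, and by $\mathcal K$ the convex set of $(\mu,\xi)\in\mathcal M$ such that
$$\xi+\mu U=(\nu+\xi)U. \tag{2.1}$$
Comparing total masses shows that $\mu(S)=1$ on $\mathcal K$.

**Lemma 2.1.** *If $\tau\in\mathcal T$, then $z(\tau)\in\mathcal K$.*

*Proof.* Let $h$ be bounded and Borel, and let $u=Uh$. The process $u(X_t)+\int_0^t(h-u)(X_s)\,ds$ is a right-continuous martingale, bounded by a multiple of $1+t$. Since $E[\tau]<\infty$, optional stopping gives $\mu_\tau(u)+\xi_\tau(h-u)=\nu(u)$. $\square$

For a stopping set $B$ define
$$H_Bh(x)=E^x\big[e^{-\tau_B}h(X_{\tau_B});\,\tau_B<\infty\big],\qquad Q_Bh(x)=E^x\int_0^{\tau_B}e^{-t}h(X_t)\,dt.$$
The measures $H_B(x,\cdot)$ are carried by $B$. For stopping sets $C\subseteq B$ the strong Markov property gives
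$$U=Q_B+H_BU,\qquad H_BH_C=H_C,\qquad H_BQ_C\le Q_C. \tag{2.2}$$

We use the following theorem of Fitzsimmons [11]; see also the survey [18]. Suppose that the initial law of a right process has a $\sigma$-finite potential which dominates the potential of a target measure. Then there is a monotone family of sets $B(r)$ such that the target is the distribution of the process at the entry time of $B(R)$, where $R$ is independent of the process and uniform on $[0,1]$.

We apply this to $X$ killed at an independent standard exponential time. The potential kernel of the killed process is $U$, and mass missing from the target goes to the cemetery. After normalizing the initial measure and taking fine closures, the theorem reads as follows.

**Proposition 2.2 (Fitzsimmons).** *Let $\mu,\beta$ be finite measures on $S$ with $\mu U\le\beta U$. There are stopping sets $B_r$, $0<r<1$, decreasing in $r$, such that $\mu=\int_0^1\beta H_{B_r}\,dr$.*

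For $z=(\mu,\xi)\in\mathcal K$ we apply the proposition with
$$\beta=\nu+\xi.$$
By (2.1) this is possible whether or not $X$ is transient. Write $\tau_r,H_r,Q_r$ for the objects associated with $B_r$, and put $H=\int_0^1H_r\,dr$ and $Q=\int_0^1Q_r\,dr$. Measurability in $r$ follows from the monotonicity of $\tau_r$. From (2.1) and (2.2) we get
$$U=Q+HU,\qquad \mu=\beta H,\qquad \xi=\beta Q. \tag{2.3}$$

Let $\mathcal P(z)$ be the vector space of pairs $(a,b)$ of signed measures such that
$$b+aU=bU,\qquad |a|\le C\mu,\quad |b|\le C\xi\quad\text{for some }C<\infty.$$
These are exactly the pairs for which $z\pm\delta(a,b)\in\mathcal K$ for some $\delta>0$. The next proposition is the main step.

**Proposition 2.3.** *Let $z=(\mu,\xi)\in\mathcal K$ with $\dim\mathcal P(z)\le n$. There are a stopping set $D$ and a set $F\subseteq S\setminus D$ of at most $n$ points such that*
$$\mu(D\cup F)=1,\qquad \mu H_D=(\nu+\xi)H_D. \tag{2.4}$$

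*Proof.* Let $D=\bigcap_rB_r$. By monotonicity this is a countable intersection, hence a stopping set. By (2.2) we have $HH_D=H_D$, which gives the second identity in (2.4). It remains to show that $\mu|_{S\setminus D}$ is carried by at most $n$ points.

*Step 1: a series for $\mu$.* Put $G=\sum_{j\ge0}Q^j$. Iterating $\beta=\nu+\beta Q$ gives $\nu G\le\beta$, so $\nu G$ is finite. Since $H1=1-Q1$ and $\nu G=\nu+\nu GQ$, the measure $\nu GH$ has mass one. It is dominated by the probability $\beta H=\mu$. Therefore
$$\nu GH=\mu,\qquad \nu GQ\le\xi. \tag{2.5}$$

*Step 2: mass that can be moved.* Fix $m\in\mathbb N$ and $s\in(0,1)$. Put $\nu_m=\sum_{j=0}^m\nu Q^j$ and
$$\alpha=\alpha_{m,s}=\Big(\int_0^s\nu_mH_r\,dr\Big)\Big|_{S\setminus B_s},\qquad \bar H=\frac1{1-s}\int_s^1H_r\,dr,\qquad \bar Q=\frac1{1-s}\int_s^1Q_r\,dr.$$
For $r\le s$, (2.2) gives $H_r\bar H=\bar H$ and $H_r\bar Q\le\bar Q$. Hence
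$$\alpha\le\mu,\qquad \alpha\bar H\le\nu_m\bar H\le\frac{\mu}{1-s},\qquad \alpha\bar Q\le\nu_m\bar Q\le\frac{\nu_mQ}{1-s}. \tag{2.6}$$
Moreover $\nu_mQG\le(m+1)\nu GQ$ and $\nu GQ\le\nu G$. With $C=(m+1)/(1-s)$, (2.5) and (2.6) yield
$$\alpha\bar QG\le C\xi,\qquad \alpha\bar QGH\le C\mu. \tag{2.7}$$

*Step 3: perturbations.* For $h\in L^\infty(\alpha)$ let $\eta=h\alpha$ and define
$$b=-\eta\bar QG,\qquad a=\eta-\eta\bar H+bH.$$
By (2.6) and (2.7), $|a|$ and $|b|$ are dominated by multiples of $\mu$ and $\xi$, respectively. We have $b-bQ=-\eta\bar Q$ and $U=\bar Q+\bar HU$. Together with (2.3) this gives
$$aU=\eta\bar Q+bU-bQ=bU-b.$$
Thus $h\mapsto(a,b)$ is a linear map from $L^\infty(\alpha)$ into $\mathcal P(z)$.

This map is injective. Indeed, $(a,b)=0$ implies $\eta=\eta\bar H$. The left side is carried by $S\setminus B_s$ and the right side by $B_s$, so $\eta=0$. Consequently $\dim L^\infty(\alpha)\le n$. Since $S$ is a standard Borel space, $\alpha$ is carried by at most $n$ points.

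*Step 4: the limit.* The measures $\alpha_{m,s}$ increase in $m$ and in $s$, and so do their sets of atoms. The union $F$ of these sets therefore has at most $n$ elements. By (2.5) and monotone convergence, $\alpha_{m,s}\uparrow\mu|_{S\setminus D}$ as $m\to\infty$ and $s\uparrow1$. Hence $F$ carries $\mu|_{S\setminus D}$. $\square$

Next we turn (2.4) into a stopping time. An element of $\mathcal K$ need not come from a stopping time, because (2.1) is unaffected by adding an invariant measure to $\xi$. This is the reason for Assumption (I).

**Proposition 2.4.** *Let $z=(\mu,\xi)\in\mathcal K$ satisfy (2.4) for a stopping set $D$ and a set $F\subseteq S\setminus D$ of $k$ points. Then $z=z(\sigma)+(0,\pi)$ for some $\sigma\in\mathcal S_k$ and some finite invariant measure $\pi$.*

*Proof.* We show by induction on $k$ that there are an enumeration $x_1,\dots,x_k$ of $F$, a probability vector $(p_0,\dots,p_k)$ and a finite invariant measure $\pi$ such that
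$$z=\sum_{j:\,p_j>0}p_j\,z(\tau_{D_j})+(0,\pi),\qquad D_j=D\cup\{x_1,\dots,x_j\}, \tag{2.8}$$
where the entry times in the sum are integrable. The proposition then follows on replacing $D$ by the first $D_j$ with $p_j>0$.

Let $B=D\cup F$, and take a representation (2.3) of $z$. We claim that for almost every $r$
$$\tau_B\le\tau_r\le\tau_D\qquad P^\beta\text{-a.e.} \tag{2.9}$$
Since $\beta H=\mu$ is carried by $B$, for almost every $r$ we have $X_{\tau_r}\in B$ a.e. on $\{\tau_r<\infty\}$. This gives the first inequality. For the second, let $\tau_r'=\inf\{t\ge\tau_r:X_t\in D\}$, so that $\tau'_r\ge\tau_D$. By the strong Markov property and (2.4),
$$\int_0^1E^\beta\big[e^{-\tau_r'}\big]dr=\mu H_D1=\beta H_D1=E^\beta\big[e^{-\tau_D}\big].$$
Hence $\tau_r'=\tau_D$ a.e. for almost every $r$, which proves (2.9).

On $\{\tau_B<\infty,\ X_{\tau_B}\in D\}$ the three times in (2.9) coincide. So (2.3) and (2.9) imply
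$$\xi\ge(\nu+\xi)Q_B,\qquad \mu|_D\ge\big((\nu+\xi)H_B\big)\big|_D. \tag{2.10}$$
For $j\ge1$ the Markov property gives
$$Q_B^jh(x)=E^x\int_0^{\tau_B}e^{-t}\frac{t^{j-1}}{(j-1)!}\,h(X_t)\,dt.$$
Thus $\xi_B:=\sum_{j\ge1}\nu Q_B^j$ is the occupation measure up to $\tau_B$. Iterating the first inequality in (2.10) gives $\xi\ge\xi_B$. In particular $\tau_B$ is integrable. Write $z(\tau_B)=(\mu_B,\xi_B)$.

Again by the Markov property, $\xi_BH_Bh=E^\nu[(1-e^{-\tau_B})h(X_{\tau_B})]$, so
$$\mu_B=(\nu+\xi_B)H_B.$$
It follows from (2.2) that $z(\tau_B)$ satisfies (2.4), and from (2.10) that $\mu|_D\ge\mu_B|_D$.

Let $p\in[0,1]$ be the largest number with $p\mu_B\le\mu$. If $p=1$, then $\mu=\mu_B$, and (2.1) shows that $\pi=\xi-\xi_B$ satisfies $\pi=\pi U$. Then (2.8) holds with $p_k=1$. This case always occurs when $k=0$.

If $p<1$, then, because $\mu|_D\ge\mu_B|_D$ and $F$ is finite, there is $x_k\in F$ with $\mu(\{x_k\})=p\mu_B(\{x_k\})$. The pair
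$$z'=\frac{z-p\,z(\tau_B)}{1-p}$$
consists of positive measures. It satisfies (2.1), and it satisfies (2.4) with $F\setminus\{x_k\}$ in place of $F$. The induction hypothesis for $z'$ gives (2.8) with $p_k=p$. $\square$

It remains to find a pair with the right costs to which Proposition 2.3 applies. Put
$$\varphi=1+\sum_{i=0}^n|f_i|,\qquad \psi=1+\sum_{i=0}^n|g_i|,\qquad \mathcal K_a=\{(\mu,\xi)\in\mathcal K:\mu(\varphi)+\xi(\psi)<\infty\}.$$
The costs are only measurable, so we obtain compactness by changing the topology of $S$. The new topology is used only in the next two statements, which do not involve the paths of $X$.

**Lemma 2.5.** *Let $z'\in\mathcal K_a$. There are a Polish topology on $S$ with the same Borel sets and a Borel function $w:S\to[1,\infty]$ such that, for $V(\mu,\xi)=\mu(\varphi w)+\xi(\psi w)$ and the corresponding weak topology on $\mathcal M$:*

1. *$V(z')<\infty$.*
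2. *For every $M<\infty$ the set $\{z\in\mathcal M:V(z)\le M\}$ is compact and metrizable, and $J_0,\dots,J_n$ are continuous on it.*
3. *The set of $(t,\mu,\xi)\in[0,1]\times\mathcal M$ with $\xi+\mu U=(t\nu+\xi)U$ is closed.*

The proof is in the appendix.

**Proposition 2.6.** *Suppose that (I) holds, and let $z\in\mathcal K_a$. There is $z^*\in\mathcal K_a$ with $\dim\mathcal P(z^*)\le n$, $J_0(z^*)\le J_0(z)$ and $J_i(z^*)=J_i(z)$ for $1\le i\le n$.*

*Proof.* Let $c_i=J_i(z)$. We distinguish two cases. In each we choose a functional $V$ from Lemma 2.5, put
$$\mathcal C=\{\zeta\in\mathcal K:V(\zeta)<\infty,\ J_i(\zeta)=c_i\text{ for }1\le i\le n\}\subseteq\mathcal K_a,$$
and find a nonempty compact face $\mathcal C^*$ of the convex set $\mathcal C$ on which $J_0\le c_0$. Note that $V$ is lower semicontinuous, and affine on $\mathcal C$.

*Case 1: some $z'\in\mathcal K_a$ has $J_i(z')=c_i$ for $1\le i\le n$ and $J_0(z')<c_0$.* Choose $V$ for $z'$, and $\varepsilon>0$ so small that $\Phi=J_0+\varepsilon V$ satisfies $\Phi(z')\le c_0$.

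We claim that $V$ is bounded on $\mathcal C\cap\{\Phi\le c_0\}$. Otherwise this set contains pairs $z_m$ with $v_m=V(z_m)\to\infty$. Along a subsequence, $z_m/v_m$ converges in $\{V\le1\}$. The first component of $z_m/v_m$ has mass $1/v_m$, so the limit has the form $(0,\pi)$. Property 3, applied with $t=1/v_m\to0$, gives $\pi=\pi U$. Since $V(0,\pi)\le1$, we have $\pi\in\Pi$. But
$$\pi(g_0)=\lim_m\frac{J_0(z_m)}{v_m}\le\lim_m\frac{c_0-\varepsilon v_m}{v_m}=-\varepsilon,$$
contrary to (I).

By the claim and properties 2 and 3, the set $\mathcal C\cap\{\Phi\le c_0\}$ is compact and $\Phi$ is lower semicontinuous on it. The minimizers of $\Phi$ on $\mathcal C$ form the required face $\mathcal C^*$.

*Case 2: there is no such $z'$.* Choose $V$ for $z$. Then $J_0\ge c_0$ on $\mathcal C$, so $\mathcal C\cap\{J_0=c_0\}$ is a face of $\mathcal C$, and it contains $z$. Let $\mathcal C^*$ be the set of minimizers of $V$ on this face. It is a face of $\mathcal C$, and it is nonempty and compact by Lemma 2.5.

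In both cases the Krein–Milman theorem gives an extreme point $z^*$ of $\mathcal C^*$, which is then extreme in $\mathcal C$. We conclude with the dimension count of Dubins [7]. The functionals $J_1,\dots,J_n$ are finite and linear on $\mathcal P(z^*)$. If $\dim\mathcal P(z^*)>n$, they all vanish at some nonzero $(a,b)\in\mathcal P(z^*)$. For small $\delta>0$ the pairs $z^*\pm\delta(a,b)$ belong to $\mathcal K$ and are dominated by $2z^*$. They therefore belong to $\mathcal C$, which contradicts extremality. $\square$

*Proof of Theorem 1.2.* By Lemma 2.1, $z(\tau)\in\mathcal K_a$. Let $z^*$ be the pair given by Proposition 2.6. By Propositions 2.3 and 2.4, $z^*=z(\sigma)+(0,\pi)$ with $\sigma\in\mathcal S_n$ and $\pi$ invariant. Both summands are dominated by $z^*$, so $\sigma$ is admissible and $\pi\in\Pi$. Finally,
$$J_i(\sigma)=J_i(z^*)-\pi(g_i),\qquad 0\le i\le n,$$
and (1.2) follows from (I) and the definition of a neutral index. $\square$

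**Example 2.7.** Let $X$ rotate at unit speed on a circle of length one. Take $J_0(\tau)=-E[\tau]$ and the constraint $E[\tau]\le2$. The value is $-2$. Every finite entry time is at most $1$, so $J_0\ge-1$ on $\mathcal S_k$ for every $k$. Here (I) fails for the uniform distribution.

## 3. A Markovian form of the rule

The rule (1.1) has to remember $N$. We now replace it by a rule without memory.

For $x\in S$ define a random measure $L^x$ on $[0,\infty)$ as follows. If $x$ is regular for $\{x\}$, let $L^x$ be a continuous local time at $x$ (see [3, Section V.3] and [20]). Otherwise let $L^x$ count the visits to $x$, including a visit at time $0$. In the second case the visits form a possibly delayed or terminating renewal process with strictly positive gaps. In both cases $L^x$ is additive under time shifts and is carried by $\{t:X_t=x\}$. Moreover, for $t>0$ we have $E^x[L^x[0,t]]<\infty$ and $L^x[0,t)>0$ $P^x$-a.s.

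**Theorem 3.1.** *Let $\sigma\in\mathcal S_n$ be given by (1.1), and let $\mathbf e$ be a standard exponential variable independent of $X$. There are a set $F\subseteq\{x_1,\dots,x_k\}$ and constants $\kappa_x\in(0,\infty)$ such that*
$$\tilde\sigma=\tau_D\wedge\inf\Big\{t\ge0:\sum_{x\in F}\kappa_xL^x[0,t]\ge\mathbf e\Big\}$$
*satisfies $z(\tilde\sigma)=z(\sigma)$. In particular, under (I), Theorem 1.2 holds with rules of this form.*

We use the following observation here and in Section 4. If $\rho\in\mathcal T$, $\rho\le\tau_D$ and $E^\nu[\tau_D]<\infty$, then the strong Markov property gives, for bounded Borel $h\ge0$,
$$\xi_\rho(h)=\nu(u)-\mu_\rho(u),\qquad u(x)=E^x\int_0^{\tau_D}h(X_t)\,dt. \tag{3.1}$$
For such stopping times the terminal law thus determines the occupation measure.

*Proof of Theorem 3.1.* Let $F$ be the set of atoms of $\mu_\sigma$ outside $D$, and write $\mu_x=\mu_\sigma(\{x\})$. If $F$ is empty, then $\sigma=\tau_D$ a.s. and there is nothing to prove.

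For $y\in F$ we have $\mu_yE^y[\tau_D]\le E^\nu[\tau_D]<\infty$. For a probability $\gamma$ put $\Gamma(\gamma,y)=E^\gamma[L^y[0,\tau_D)]$, and write $\Gamma(x,y)$ when $\gamma=\delta_x$. Since $y\notin D$, we have $\Gamma(y,y)>0$.

These quantities are finite. Choose $t>0$ with $\delta=P^y[\tau_D\le t]>0$. Under $P^y$ let $R_0=0$, and let $R_{j+1}$ be the first visit to $y$ at or after $R_j+t$. Then $P^y[R_j<\tau_D]\le(1-\delta)^j$, and therefore
$$\Gamma(\gamma,y)\le\Gamma(y,y)\le\delta^{-1}E^y[L^y[0,t]]<\infty.$$

Let $\gamma=\nu$, or $\gamma=\delta_x$ with $x\in F$. For every stopping time $\rho\le\tau_D$ with $X_\rho\in D\cup F$ a.s., the strong Markov property yields
$$E^\gamma[L^y[0,\rho)]+\sum_{x'\in F}P^\gamma[X_\rho=x']\,\Gamma(x',y)=\Gamma(\gamma,y),\qquad y\in F. \tag{3.2}$$
Put $\ell_y=E^\nu[L^y[0,\sigma)]$. Then $\ell_y$ is finite, and
$$\ell_y\ge P[N=0]\,\Gamma(\nu,y)\ge P[N=0]\,\mu_y\,\Gamma(y,y)>0.$$
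Let $\lambda_y=\mu_y/\ell_y$. Set $\kappa_y=\lambda_y$ if $y$ is regular for $\{y\}$, and $\kappa_y=\log(1+\lambda_y)$ otherwise.

Write $A_t=\sum_{y\in F}\kappa_yL^y[0,t]$ and $A_{0-}=0$. Given $X$, the law of $\tilde\sigma$ on $[0,\tau_D)$ is
$$d(1-e^{-A_t})=e^{-A_t}\sum_{y\in F}\lambda_yL^y(dt).$$
Also $P^\gamma[\tilde\sigma>t\mid X]=e^{-A_t}$ for $t<\tau_D$. Hence $X_{\tilde\sigma}\in D\cup F$ a.s., and
$$P^\gamma[X_{\tilde\sigma}=y]=\lambda_y\,E^\gamma[L^y[0,\tilde\sigma)],\qquad y\in F.$$
Let $\Gamma=(\Gamma(x,y))_{x,y\in F}$ and $\Lambda=\operatorname{diag}(1/\lambda_y)$. By (3.2), the row vector $v^\gamma=(P^\gamma[X_{\tilde\sigma}=y])_{y\in F}$ solves
$$v^\gamma(\Lambda+\Gamma)=\Gamma(\gamma,\cdot). \tag{3.3}$$
The matrix $K$ with rows $v^{\delta_x}$, $x\in F$, thus satisfies $(\mathrm{Id}-K)(\Lambda+\Gamma)=\Lambda$. So $\Lambda+\Gamma$ is invertible. By (3.2) for $\sigma$ and the choice of $\lambda_y$, the vector $(\mu_y)$ also solves (3.3) with $\gamma=\nu$. Hence $\mu_{\tilde\sigma}$ and $\mu_\sigma$ agree on $F$.

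They also agree on $D$. Indeed, for $\rho\in\{\sigma,\tilde\sigma\}$ and measurable $C\subseteq D$,
$$\mu_\rho(C)=P^\nu[X_{\tau_D}\in C]-\sum_{x\in F}\mu_xP^x[X_{\tau_D}\in C].$$
The occupation measures agree by (3.1). $\square$

## 4. One-dimensional diffusions

For a diffusion on an interval the randomization can be removed. As in [1], we use the construction of Chacon and Walsh [4].

*Proof of Theorem 1.3.* Let $\sigma\in\mathcal S_n$ be given by Theorem 1.2, and let $\mu=\mu_\sigma$. By (3.1), it suffices to show that $\mu$ is carried by at most $n+2$ points and is the terminal law of some $\rho\le\tau_D$ consisting of at most $n+1$ consecutive exit times.

If $y\in D$, then $\sigma=0$ and we take $\rho=0$. So let $y\notin D$. The scale function is continuous and strictly increasing, so we may assume that $X$ is in natural scale. For $a<b$ in the state space, the process started in $(a,b)$ then leaves this interval in finite time and is a martingale until it does [19, Section V.46].

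By continuity of the paths, $X_{\tau_D}$ can only be the point of $D$ nearest to $y$ from below or from above. Let $Z$ be the set of its atoms, which has one or two elements. Since $\sigma=\tau_D$ on $\{X_\sigma\in D\}$, the law $\mu$ is carried by $Z\cup\{x_1,\dots,x_k\}$. Since $P[N=0]>0$, it charges each point of $Z$. Let $a_1<\dots<a_m$ be the atoms of $\mu$, and let $\bar\mu$ be its mean.

*Case 1: $Z$ has two points.* Then $m\le n+2$, $Z=\{a_1,a_m\}$, and $\tau_D$ is the exit time from $(a_1,a_m)$. Optional stopping gives $\bar\mu=y$.

*Case 2: $Z$ has one point.* By symmetry assume that it lies below $y$. Then $m\le n+1$, $Z=\{a_1\}$, and $\tau_D$ is a.s. the hitting time of $a_1$. Consider the position of $X$ on entering $D\cup\{x_1,\dots,x_j\}$. If it has two atoms, its mean is $y$, as in Case 1. If it is a single point $c$, then $c\le y$, because $X$ reaches $a_1$ before any given point above $y$ with positive probability. Averaging over $j$ gives $a_1\le\bar\mu\le y$. We use one exit time, from $(\bar\mu,\infty)$, to bring the process to $\bar\mu$.

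In both cases the process is now at $\bar\mu$, and at least $m-1$ exit times remain available. Let $b_j$ be the mean of $\mu$ conditioned on $\{a_j,\dots,a_m\}$. Then $\bar\mu=b_1<\dots<b_m=a_m$. Use in turn the exit times from
$$(a_1,b_2),\ (a_2,b_3),\ \dots,\ (a_{m-1},b_m),$$
and call the resulting time $\rho$.

For $j<m$ we have $b_j=\theta_ja_j+(1-\theta_j)b_{j+1}$, where $\theta_j=\mu(\{a_j\})/\mu(\{a_j,\dots,a_m\})$. A path at $b_j$ therefore leaves $(a_j,b_{j+1})$ at $a_j$ with probability $\theta_j$, and otherwise at $b_{j+1}$. A path that leaves at $a_j$ is not moved again, since $a_j$ lies in none of the later intervals. Hence $X_\rho$ has law $\mu$. Before $\rho$ the path stays in $(a_1,a_m)$ in Case 1, and in $(a_1,\infty)$ in Case 2. Thus $\rho\le\tau_D$. $\square$

The last example shows that the counts are sharp for every $n\ge1$, even when all constraints are nonnegative running costs and the first is the constraint of [1].

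**Example 4.1.** Let $X$ be a Brownian motion started at $0$. For $1\le i\le n$ put
$$q_i(x)=x^{2i},\qquad g_i=\tfrac12q_i'',\qquad f_i=0.$$
Then $g_i\ge0$ and $J_1(\tau)=E[\tau]$.

The $n+2$ polynomials $1,x,q_1,\dots,q_n$ are linearly independent. The determinant of their values at $n+2$ points is therefore a nonzero polynomial in these points. So there is a set $A$ of $n+2$ points, containing positive and negative numbers, on which the polynomials remain linearly independent. Choose a centered probability $\mu^*$ with support exactly $A$. Put $T_i=\mu^*(q_i)$ and $q=\sum_{i=1}^nq_i$, and let
$$f_0=-q\,\mathbf 1_A+\mathbf 1_{\mathbb R\setminus A},\qquad g_0=0.$$

Let $\tau$ satisfy the constraints, and let $\mu=\mu_\tau$. Then $\mu$ is centered, and Itô's formula with Fatou's lemma gives $\mu(q_i)\le J_i(\tau)\le T_i$. Moreover,
$$J_0(\tau)+\sum_{i=1}^nT_i=\sum_{i=1}^n\big(T_i-\mu(q_i)\big)+\int_{\mathbb R\setminus A}(1+q)\,d\mu, \tag{4.1}$$
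and all terms on the right are nonnegative.

The construction in the preceding proof embeds $\mu^*$ by a time $\rho$ up to which the path is uniformly bounded. Thus $J_i(\rho)=T_i$ for $1\le i\le n$, and the right side of (4.1) vanishes for $\rho$. The value of (0.1) is therefore $-\sum_iT_i$.

Along any minimizing sequence, each term on the right of (4.1) tends to zero. Since $|x|\le1+q(x)$, the integrals of $1,x,q_1,\dots,q_n$ against $\mu|_A$ converge to their integrals against $\mu^*$. By the choice of $A$ this forces $\mu|_A\to\mu^*$. So the terminal laws eventually have at least $n+2$ atoms.

It follows that restricting the problem to terminal laws carried by $n+1$ points strictly increases its value. Rules in $\mathcal S_{n-1}$ have such terminal laws. So do $n$ consecutive exit times, because each exit time increases the number of atoms by at most one. Hence the number $n$ in Theorem 1.2 and the numbers $n+1$ and $n+2$ in Theorem 1.3 cannot be lowered.

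## A. Proof of the compactness lemma

*Proof of Lemma 2.5.* Let $\mathcal A$ be a countable algebra generating the Borel sets of $S$. The functions $f_i$, $g_i$, and $\mathbf 1_A$, $U\mathbf 1_A$ for $A\in\mathcal A$, form a countable family of real Borel functions on a standard Borel space. There is a Polish topology with the same Borel sets in which all of them are continuous [14, Section 13]. Equality of two finite measures can be tested on $\mathcal A$, and $\mathbf 1_A$ and $U\mathbf 1_A$ are bounded and continuous. This gives property 3.

Write $z'=(\mu',\xi')$ and $\chi=\varphi\mu'+\psi\xi'$. The measure $\chi$ is finite, hence tight. Choose increasing compact sets $K_j$ with $\chi(S\setminus K_j)\le2^{-j}$, and put
$$w=1+\sum_{j\ge1}\mathbf 1_{S\setminus K_j}.$$
Then $V(z')=\chi(w)\le\chi(S)+1$, which is property 1.

The functions $\varphi w$ and $\psi w$ are nonnegative and lower semicontinuous, so $\{V\le M\}$ is closed. Since $w\ge j$ outside $K_j$, every $(\mu,\xi)$ in this set satisfies
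$$\mu(S)+\xi(S)\le M,\qquad \int_{S\setminus K_j}\varphi\,d\mu+\int_{S\setminus K_j}\psi\,d\xi\le\frac Mj. \tag{A.1}$$
The set is therefore compact by Prokhorov's theorem. It is metrizable because $S$ is Polish.

Finally, truncate $f_i$ and $g_i$ at the levels $\pm C_j$, where $C_j$ bounds their absolute values on $K_j$. The truncated functions are bounded and continuous. By (A.1), the truncation changes $J_i$ by at most $M/j$ on $\{V\le M\}$. On this set $J_i$ is thus a uniform limit of continuous functionals, which completes the proof of property 2. $\square$
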